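# Making Any Bandit Policy Differentially Private at the Optimal Extra Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhu (2024) identified $N\Lambda$, where $\Lambda\asymp\frac1\epsilon\log\frac{(e^\epsilon-1)T+\delta T}{(e^\epsilon-1)+\delta T}$, as the extra regret of $(\epsilon,\delta)$-global differential privacy with $N$ arms and horizon $T$. Their upper bound concerns one elimination algorithm and loses a factor $\Delta_{\max}/\Delta_{\min}$. We prove an upper bound relative to every policy. Given a non-private policy $\pi$ and $\eta\in(0,1]$, we construct a private policy whose regret on every instance is at most $(1+\eta)Reg^\eta_\pi+O_\eta(N\Lambda)$. Here $Reg^\eta_\pi$ is the largest regret of $\pi$ on nearby instances whose gaps agree with the true ones up to a factor $1\pm\eta$. This finite-time bound holds for $0\le\delta\le\epsilon/N$. For larger $\delta$ the extra term is $O_\eta(N\Lambda\sqrt{\log N}+N\log N)$, which stays bounded as $T$ grows. We also prove that the term $N\Lambda$ and the passage to nearby instances are both necessary. Against the regret of $\pi$ on the true instance, the extra regret for small $\delta$ is of order $N\Lambda/\epsilon$.

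**Keywords:** Multi-armed bandits, differential privacy, black-box reduction, private sampling

## 1. Introduction

In a stochastic multi-armed bandit (MAB), a player faces $N$ arms with unknown reward distributions and pulls one of them in each of $T$ steps. Its regret is the expected reward lost by not always pulling a best arm. When the rewards come from people, as clicks and treatment outcomes do, the sequence of pulled arms can disclose them. Global differential privacy limits this disclosure.

Wang and Zhu (2024) study the cost of this requirement for general $(\epsilon,\delta)$. They give a regret lower bound $\Omega(N\Lambda)$, and their algorithm GDP-Elim-New has regret
$$O\Big(\frac{\Delta_{\max}}{\Delta_{\min}}\Big(\frac{N\log T}{\Delta_{\min}}+N\Lambda\Big)\Big).\tag{1}$$
Thus, when the gaps are comparable, privacy adds $N\Lambda$ to one particular non-private bound. A non-private policy can be much better than that bound. It may use a prior, favor a default arm, or exploit a known relation between the arms. This raises the question of whether $N\Lambda$ pays for privacy whichever policy we start from.

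Our main result (Theorem 9) shows that it does. The algorithm GDP-Sim-Audit uses an arbitrary policy $\pi$ as a black box. For $0\le\delta\le\epsilon/N$, on every instance with mean vector $\mu$, it satisfies
$$Reg(\mu)\le(1+\eta)\,Reg_\pi^\eta(\mu)+C_\eta N\Lambda.\tag{2}$$
The neighborhood that defines $Reg^\eta_\pi$ preserves the optimal arms and changes each gap by a factor $1\pm\eta$. Hence the usual gap-dependent and worst-case guarantees of $\pi$ all transfer at once, with nearly the same leading constants. Taking $\pi$ to be UCB gives (1) without the gap ratio, for every $(\epsilon,\delta)$.

The neighborhood cannot be dropped. A policy may read fine details of the mean of a bad arm, and a private policy pays more for such details. For small $\delta$ and means bounded away from $0$ and $1$, Theorems 3 and 8 determine this cost up to constants. Competing with regret $R$ on the true instance costs $\sqrt{N\Lambda R/\epsilon}$, over the range of $R$ in which this quantity grows from $N\Lambda$ to $N\Lambda/\epsilon$.

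To avoid this larger cost, our algorithm gives $\pi$ synthetic rewards for the arms that look clearly suboptimal, and checks them by private audits. If an estimate is wrong, the probability of passing an audit cancels the likelihood ratio between synthetic and true rewards. The resulting mistakes can then be charged to mistakes that $\pi$ itself would make. No estimate therefore needs confidence $1-1/T$, which keeps $\log T$ out of the extra term when $\delta>0$.

## 2. Related Work

For $\delta=0$, Shariff and Sheffet (2018) prove a lower bound $\Omega(N\log T/\epsilon)$. Sajed and Sheffet (2019) and Azize and Basu (2022) attain $O(\sum_i\log T/\Delta_i+N\log T/\epsilon)$. Azize et al. (2025) determine the optimal asymptotic constant for Bernoulli rewards. For $\delta>0$, Tenenbaum et al. (2021) obtain a bound without the gap ratio in the shuffle model, with a privacy term that grows with $T$. Luu (2026) compares the minimax rates under global and joint privacy. All these upper bounds concern specific algorithms, whereas (2) compares with every policy at a finite horizon.

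Black-box conversions are known for adversarial bandits (Agarwal and Singh, 2017; Tossou and Dimitrakakis, 2017; Asi et al., 2025). They feed noisy losses to the base algorithm, and the resulting bounds multiply the non-private rate by a power of $1/\epsilon$.

We use several existing ideas.

- Running a base policy on per-arm buffers is the method of Joulani et al. (2013) for delayed feedback.
- Private sampling was introduced by Raskhodnikova et al. (2021), who observed that it is easier for Bernoulli laws of bounded bias. Cheu and Nayak (2024) study the generation of many samples.
- Our sampler combines the unequal pairs of von Neumann (1951), binomial noise (Dwork et al., 2006), a noisy test in the style of Dwork and Lei (2009), and subsampling (Balle et al., 2018).
- Our start phase is private elimination (Sajed and Sheffet, 2019) with truncated Laplace noise (Geng et al., 2020; Wang and Zhu, 2024).
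- Monitoring eliminated arms goes back to Bubeck and Slivkins (2012), and Chen et al. (2026) do it privately. There it detects adversarial losses. Here it compensates for a likelihood ratio.

## 3. Model Setting

### 3.1 Multi-armed Bandit Problems

There are $N\ge2$ arms and $T\ge\max\{N,4\}$ steps. Arm $i$ returns independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. Let $\Delta_i=\Delta_i(\mu)=\max_j\mu_j-\mu_i$, and let $N_i$ be the number of pulls of arm $i$. The regret is $\sum_i\Delta_i\mathbb E[N_i]$.

Like Wang and Zhu (2024), we reduce to Bernoulli rewards by randomized rounding. A *baseline* $\pi$ is any policy for binary rewards. On the Bernoulli instance $\mu$, we write $m_i(\mu)$ for its expected number of pulls of arm $i$ and $Reg_\pi(\mu)$ for its regret. We write $P_p(x)$ for the probability of a binary string $x$ under independent Bernoulli$(p)$ bits.

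**Definition 1** *For $\eta\in[0,1]$, let $Reg^\eta_\pi(\mu)$ be the supremum of $Reg_\pi(\nu)$ over all $\nu\in[0,1]^N$ that have the same optimal arms as $\mu$ and satisfy*
$$|\nu_i-\mu_i|\le\eta\quad\text{and}\quad|\Delta_i(\nu)-\Delta_i(\mu)|\le\eta\Delta_i(\mu)\qquad\text{for all }i.$$

In particular, $Reg_\pi^0=Reg_\pi$.

### 3.2 Global Differential Privacy

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all $S$. A mechanism is $(\epsilon,\delta)$-DP if replacing one input gives $(\epsilon,\delta)$-close output laws.

**Definition 2** (Wang and Zhu, 2024) *A revision rule replaces the reward of arm $a$ at step $t$ by a value that it specifies, independently with probability $p_t(a)$. A policy is $(\epsilon,\delta)$-globally private if*
$$\Pr[S]\le e^\epsilon\Pr{}^{\rm revised}[S]+\delta$$
*for every instance, every set $S$ of arm sequences, and every rule such that $\sum_tp_t(a_t)\le1$ for all $(a_t)\in S$.*

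The other common definition, *table privacy*, asks that the map from the table of all potential rewards to the arm sequence be $(\epsilon,\delta)$-DP, with one row per step. Our algorithms satisfy both definitions. Our lower bound uses Definition 2. For $\delta=0$ it also covers table privacy, which then implies Definition 2 by group privacy and Jensen's inequality.

### 3.3 Parameters

We assume $0<\rho\triangleq\epsilon+\delta\le1$; a larger budget can be scaled down. Define
$$L=\min\{\log(e+\epsilon/\delta),\log T\},\quad\Lambda=\frac L\rho,\quad\sigma^2=\frac L{\rho^2},\quad h=L+\log N,\quad H=\sigma^2+h.$$
Note that $1\le L\le\Lambda\le\sqrt{Hh}$.

This $\Lambda$ has the same order as the expression of Wang and Zhu. Indeed, their expression equals $\frac1\epsilon\log(1+x)$ with
$$x=\frac{1-1/T}{1/T+\delta/(e^\epsilon-1)}\asymp\min\{T,\epsilon/\delta\}.$$
It is of order $L/\epsilon$ if $\delta\le\epsilon$, and of order $1/\delta$ otherwise.

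## 4. Regret Lower Bound

We start with the lower bound, since it determines which benchmark can be met.

**Theorem 3** *Let $N\ge3$, $\Lambda\ge40$, $T\ge(112N\Lambda^2)^3$ and $\ell=L+\log(N\Lambda)$. For every $\gamma\in[1/\Lambda,1/8]$ there are a baseline $\pi$ and $N-1$ Bernoulli instances in $[\frac14,\frac34]^N$ such that:*

*(i) every $(\epsilon,\delta)$-globally private policy has regret at least $\frac{(N-2)\Lambda}{1280\gamma}$ on one of these instances;*

*(ii) on each of these instances, $Reg_\pi^\eta\le25N\ell/\gamma^2$ for all $\eta\le\gamma/4$.*

In these instances, clearly suboptimal arms reveal which of two nearly equal arms is optimal. The chain of revisions in the proof follows Wang and Zhu (2024).

**Proof** Let $W=16N\Lambda^2e^{L/20}$ and $\tau=W/T$. Since $e^L\le T$, we have $W\le\sqrt T/7$. Let
$$\mu^0=(\tfrac12+\tau,\tfrac12,\tfrac14,\dots,\tfrac14),\qquad\mu'=(\tfrac12,\tfrac12+\tau,\tfrac14,\dots,\tfrac14).$$
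For $j\ge3$, obtain $\mu^j$ from $\mu'$ by adding $\gamma$ to coordinate $j$. The instances are $\mu^0,\mu^3,\dots,\mu^N$.

For (ii), the baseline pulls each arm $j\ge3$ exactly $m=\lceil8\gamma^{-2}\log W\rceil$ times. It then commits to arm 2 if some empirical mean exceeds $\frac14+\frac\gamma2$, and to arm 1 otherwise. On any instance allowed by Definition 1, these means lie on the correct side of the threshold by at least $\gamma/4$. By Hoeffding's inequality, the commitment is wrong with probability at most $Ne^{-m\gamma^2/8}\le N/W$. A wrong commitment costs at most $2W$. The regret is thus at most $N(m+2)$, and (ii) follows from $\log W\le3\ell$.

For (i), suppose a private policy has regret at most $Q=\frac{(N-2)\Lambda}{1280\gamma}$ on all the instances. Note that $Q\le N\Lambda^2$. Under $\mu^0$, some $j\ge3$ has $\mathbb E[N_j]\le4Q/(N-2)$. Put
$$n=\frac{16Q}{N-2}=\frac{\Lambda}{80\gamma},\qquad S=\{N_j\le n,\ N_2\le T/2\}.$$
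Markov's inequality gives
$$\Pr{}_{\mu^0}[S]\ge1-\frac14-\frac{2Q}W\ge\frac12,\qquad\Pr{}_{\mu^j}[S]\le\frac{2Q}W\le\frac{e^{-L/20}}8.$$
The KL divergence between the histories under $\mu^0$ and $\mu'$ is at most $\frac{16}3T\tau^2\le\frac18$. By Pinsker's inequality, $\Pr_{\mu'}[S]\ge\frac14$.

Now move from $\mu'$ to $\mu^j$ in $k=\lceil2n\gamma\rceil\le\Lambda/20$ equal steps. To raise the mean of arm $j$ from $x$ to $x+\gamma/k$, replace each of its rewards by 1 with probability $\frac{\gamma/k}{1-x}\le\frac1n$. This rule is admissible on $S$. Applying Definition 2 $k$ times gives
$$\frac14\le e^{k\epsilon}\big(\Pr{}_{\mu^j}[S]+k\delta\big)\le\frac18+\frac L{20}\cdot\frac\delta\rho\,e^{L/20}.$$
The definition of $L$ gives $\delta/\rho\le e^{1-L}$. The last term is therefore at most $\frac L{20}e^{1-0.95L}\le\frac1{19}$, a contradiction. ■

**Remark 4** *Let $\rho$ be below a small absolute constant, and let $N,T$ be as in Theorem 3.*

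*(a) If $\delta\le\epsilon/N$, then $\ell\le2L+\log\Lambda$, which is much smaller than $\Lambda$. Taking $\gamma=1/8$ shows that the term $N\Lambda$ in (2) is necessary for $\eta\le1/32$.*

*(b) If $\delta\le\epsilon^2/N$, then $L\ge\log(N/\rho)$ and $\ell\le3L$. Put $R=75NL/\gamma^2$, and let $\gamma$ range from a large constant times $\rho$ to $1/8$. The baseline has regret at most $R$ on all the instances, while every private policy has regret $2R+\Omega(\sigma\sqrt{NR})$ on one of them. At the smallest $\gamma$, the extra term is $\Omega(N\sigma^2)=\Omega(N\Lambda/\epsilon)$. Hence (2) is false with $Reg_\pi$ in place of $Reg^\eta_\pi$.*

## 5. A Sufficient Condition for Global Differential Privacy

### 5.1 Private Batches

**Lemma 5** *Suppose an algorithm works in batches of consecutive steps. It chooses the arm and length of each batch from earlier batch outputs and its own randomness. It uses the rewards of a batch only as the input of one $(\epsilon,\delta)$-DP mechanism with fresh randomness. Then it is $(\epsilon,\delta)$-table private and $(\epsilon,\delta)$-globally private.*

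**Proof** Fix the table and everything that happens before some reward is delivered. Changing this reward changes one input of one mechanism, and the later arms are a post-processing of its output. So the two conditional laws of the arm sequence are $(\epsilon,\delta)$-close. This proves table privacy.

For Definition 2, draw in advance the rewards, revision indicators and replacement values for all pairs $(t,a)$. Call step $t$ *marked* if the indicator of $(t,a_t)$ is 1 and $\sum_{s\le t}p_s(a_s)\le1$. Let $Z$ be the number of marked steps. In experiment $k$, revise only the first $k$ marked steps. Then $\Pr_T[S]=\Pr^{\rm revised}[S]$ and $\mathbb E_T[Z]\le1$.

Put $F_k=\mathbb I[S]\,e^{-\epsilon(Z-k)_+}$. Experiments $k-1$, $k$ and $T$ agree until the reward of the $k$-th marked step is delivered. On $\{Z<k\}$ we have $F_{k-1}=F_k$, and on $\{Z\ge k\}$ we have $F_{k-1}=e^{-\epsilon}F_k$. Given the variables drawn in advance, $F_k$ is a $[0,1]$-valued function of the arm sequence. Conditional closeness at the $k$-th marked step therefore gives
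$$\mathbb E_{k-1}[F_{k-1}]\le\mathbb E_k[F_k]+e^{-\epsilon}\delta\Pr{}_T[Z\ge k].$$
Summing over $k$ yields $\mathbb E_0[F_0]\le\Pr^{\rm revised}[S]+e^{-\epsilon}\delta$. In experiment 0 the indicators are independent of the arms, so Jensen's inequality gives $\mathbb E_0[F_0]\ge e^{-\epsilon}\Pr[S]$. ■

### 5.2 Noise Distributions

Call an integer random variable $U$ *$(\alpha,\beta)$-smooth* if $U$ and $U+1$ have $(\alpha,\beta)$-close laws. Adding such noise to an integer statistic of sensitivity one is $(\alpha,\beta)$-DP. The next lemma collects standard estimates, which we prove in Appendix A.

**Lemma 6** *In (i) and (ii), let $\delta>0$ and take $L=\log(e+\epsilon/\delta)$.*

*(i) There is an $(\epsilon,\delta)$-smooth variable bounded in absolute value by $5\Lambda$.*

*(ii) If $0<s\le1/\rho$ and $d\ge400\sigma^2/s^2$, then ${\rm Bin}(d,\frac12)$ is $(s\epsilon,s\delta)$-smooth.*

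*(iii) If $\alpha>0$, every $(\alpha,\beta)$-smooth variable is within total variation distance $2\beta/\alpha$ of an $(\alpha,0)$-smooth one.*

We describe and analyze our algorithms for $\delta>0$, with $L=\log(e+\epsilon/\delta)$. The remaining case, $\log(e+\epsilon/\delta)>\log T$, includes $\delta=0$ and reduces to this one as follows.

Run the algorithm with parameters $(\epsilon/2,\epsilon/(2T^2))$. Since $\delta<\epsilon$, this changes $L,\Lambda,\sigma,h,H$ only by constant factors. Replace every noise variable by its version from (iii). Our privacy proofs use only the smoothness of the noise, so they now give pure privacy. At most two noise variables are drawn per batch. The replacement thus changes the law of the first $T$ steps by at most $2T\cdot2/T^2$ in total variation. It adds at most $4\Delta_{\max}$ to the regret, which the bounds below absorb.

From now on, fix $\eta\in(0,1]$ and put
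$$\theta=\frac1{\lceil20/\eta\rceil},\qquad\zeta=e^{-5h/\theta}\le\frac{\theta}{100N^2}.$$
The letter $C$ denotes constants that depend only on $\eta$.

## 6. Simulating the Baseline on the True Instance

### 6.1 A Private Sampler

The sampler turns the binary rewards of one arm into a private stream with almost the same law. Its building block is the following.

> **Block$(d,q)$.** The input is $q$ single bits and $B=4d/\theta$ pairs of bits.
>
> 1. Let $D$ be the number of unequal pairs. Let $A$ be the number of ones among the single bits plus the number of pairs $(1,1)$.
> 2. Draw $\xi,U\sim{\rm Bin}(d,\frac12)$ and fair bits $c_1,\dots,c_B$, all independent.
> 3. If $D-\xi<d$, reject.
> 4. Otherwise let $Y=A+\sum_{l\le(D-d)_+}c_l+U$, clipped to $[0,q+B]$. Output a uniformly random string of length $q+B$ with $Y$ ones.

The sampler makes a new block whenever a bit is requested and its buffer is empty. After a rejection it repeats the same block with fresh pulls. With $d_0=1600\lceil h/\theta\rceil$ and $d_1=1600\lceil H/\theta\rceil$, the blocks come in two stages.

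- **Stage I.** For $d=d_0,4d_0,16d_0,\dots$, as long as $d<\sigma^2$, let $g=\lceil80\sigma/\sqrt d\rceil$. Pull the arm $2Bg$ times. Apply Block$(d,0)$ to $2B$ of the rewards, drawn uniformly without replacement.
- **Stage II.** For $j=1,2,\dots$, apply Block$(jd_1,j^2d_1)$ directly to fresh rewards.

Define the concave function $w(m)=\min\{\sqrt{H(m+h)},H\}$.

**Lemma 7** *Each batch of the sampler is processed by an $(\epsilon,\delta)$-DP mechanism. If the rewards are Bernoulli$(p)$ with $p\in[\theta,1-\theta]$, then:*

*(i) the stream begins with any given string $x$ with probability at most $P_p(x)/(1-\zeta)$;*

*(ii) supplying $m$ bits takes at most $(1+\theta)m+Cw(m)$ pulls in accepted batches;*

*(iii) the rejected batches of the entire stream contain at most $Cw(0)$ pulls in expectation.*

We use the following fact.

**Fact 1** (Balle et al., 2018) *An $(\alpha,\beta)$-DP mechanism applied to $n$ out of $gn$ inputs, drawn uniformly without replacement, is $(\log(1+(e^\alpha-1)/g),\beta/g)$-DP.*

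**Proof of Lemma 7 (privacy part)** Fix the bits $c_l$. Changing one input bit changes $D$ by at most one. It also changes $A+\sum_{l\le(D-d)_+}c_l$ by at most one, because $A$ and $D$ move in opposite directions whenever both change. By composition, Block is $(2s\epsilon,2s\delta)$-DP whenever $s$ satisfies Lemma 6(ii).

In Stage II we can take $s=\frac12$. In Stage I take $s=20\sigma/\sqrt d$. Then $s\rho\le\frac12$ and $g\ge4s$, so $(e^{2s\epsilon}-1)/g\le\epsilon$ and $2s\delta/g\le\delta$. Fact 1 completes this part.

**(distribution part)** Acceptance implies $D\ge d$. Given $(A,D)$ with $D\ge d$, the variable $Y$ is independent of $\xi$ and has law $A+{\rm Bin}(D,\frac12)$. This is also the conditional law of the sum of the single bits and the first bits of the pairs. That sum is ${\rm Bin}(q+B,p)$. Hence
$$\Pr[\text{accept and output }x]\le P_p(x).$$
Since $\mathbb E[D]\ge\theta B=4d$, a Chernoff bound gives $\Pr[\text{reject}]\le\Pr[D<2d]\le e^{-d/2}$. The blocks are independent, and the sum of $e^{-d/2}$ over the schedule is at most $\zeta$. This proves (i).

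**(cost part)** A Stage I batch has at most $C\sigma\sqrt d$ pulls, and these bounds grow geometrically. Suppose bit $m$ belongs to the Stage I block with parameter $d$. Then $d\le\max\{d_0,4m\}$ and $d<\sigma^2$, so the total is at most $Cw(m)$.

Suppose instead that bit $m$ belongs to block $j$ of Stage II. The total is then at most $m+C\sigma^2+Cj^2d_1$, while $m\ge d_1(j-1)^3/3$. So the total is at most $(1+\theta)m+CH$. Moreover $H\le Cw(m)$: either Stage I supplied at least $\sigma^2$ bits, or it was empty and $\sigma^2\le d_0\le Ch$. This proves (ii).

Finally, a block is rejected at most $2e^{-d/2}$ times in expectation, and each attempt uses at most $C\sigma d^2$ pulls. The sum over the schedule is at most $C\sigma\le Cw(0)$. ■

### 6.2 GDP-Sim

The algorithm GDP-Sim rounds each reward $x$ to a Bernoulli$(x)$ bit and keeps one sampler per arm. It runs $\pi$ internally and answers each request for arm $i$ with the next bit of sampler $i$. It stops after $T$ real pulls.

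**Theorem 8** *GDP-Sim is $(\epsilon,\delta)$-globally private and table private. If $\mu\in[\theta,1-\theta]^N$ and $R=Reg_\pi(\mu)$, its regret is at most*
$$(1+\eta)R+C\min\big\{\sqrt{NH(R+Nh)},\,NH\big\}.$$

**Proof** Privacy follows from Lemmas 5 and 7.

For the regret, continue the run until $\pi$ has made $T$ requests. This takes at least $T$ real pulls, so it can only increase the regret. Give each sampler its own independent supply of rewards. Let $Q_i(x)$ be the probability that stream $i$ begins with $x$.

The simulation reaches a history $(a_1,x_1,\dots,a_{t-1},x_{t-1},a_t)$ with probability
$$\prod_{s\le t}\pi(a_s\mid a_1,x_1,\dots,a_{s-1},x_{s-1})\prod_iQ_i(x^{(i)}),\tag{3}$$
where $x^{(i)}$ lists the answers for arm $i$. By Lemma 7(i), this is at most $(1-\zeta)^{-N}\le1+\theta$ times the probability of that history when $\pi$ plays $\mu$. Summing over histories, the number $V_i$ of requests for arm $i$ satisfies $\mathbb E[V_i]\le(1+\theta)m_i(\mu)$.

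By Lemma 7(ii), (iii) and concavity, the regret is at most $(1+\theta)^2R+C\sum_i\Delta_iw(m_i(\mu))$. The Cauchy–Schwarz inequality finishes the proof. ■

In the setting of Remark 4(b), we have $h\asymp L$, $H\asymp\sigma^2$ and $NL\lesssim R\lesssim N\sigma^2$. The regret of GDP-Sim is then $R+O(\sigma\sqrt{NR})$, which matches the lower bound throughout this range.

## 7. An Algorithm with the Optimal Extra Regret

### 7.1 GDP-Sim-Audit

GDP-Sim may pay $\Delta_iH$ for arm $i$, which is too much when $\Delta_i$ is large. We now answer the requests for such arms synthetically.

Round each reward $x$ to a Bernoulli bit of mean $\theta+(1-2\theta)x$. The arms then have means $p_i\in[\theta,1-\theta]$ and gaps $\Delta_i'=(1-2\theta)\Delta_i$.

Let ${\rm Est}(i,n)$ pull arm $i$ for $n$ steps, add the noise of Lemma 6(i) to the sum of the rounded rewards, and divide by $n$. By Hoeffding's inequality,
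$$\Pr[|{\rm Est}(i,n)-p_i|\ge x]\le2e^{-nx^2/2}\qquad\text{whenever }x\ge10\Lambda/n.\tag{4}$$
Put
$$K=\frac7{\theta^2},\qquad G=\frac{4K}\theta,\qquad r_k=2^{-k},\qquad n_k=\frac{10}{\theta^2}\Big\lceil\frac\Lambda{r_k}+\frac h{r_k^2}\Big\rceil.$$

> **Algorithm GDP-Sim-Audit** (stopped after $T$ real pulls)
>
> 1. **Start phase.** All arms begin active. For $k=0,1,\dots$, as long as $r_k\ge\sqrt{h/H}$:
>    - For each active arm $i$, let $\hat p_i$ be ${\rm Est}(i,n_k)$ clipped to $[\theta,1-\theta]$. Let $j$ be an active arm with the largest estimate.
>    - *Freeze* (deactivate) each active arm $i$ with $\hat p_i\le\hat p_j-4Gr_k$. Store its *certificate* $(\nu,j,r,n)=(\hat p_i,j,r_k,n_k)$.
> 2. **Simulation.** Run $\pi$ from its first step. Serve each unfrozen arm by the sampler of Section 6.1. Serve each frozen arm $i$ from synthetic blocks $u=1,2,\dots$ of length $M=un$, made when needed as follows.
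>    - *Audit.* Raise an alarm if $|{\rm Est}(i,(1+\theta)M)-\nu|>2r$ or ${\rm Est}(j,\theta M)<\nu+2Gr$.
>    - *Generation.* Draw $M$ independent Bernoulli$(\nu)$ bits. Raise an alarm if some prefix, of length $t$ and sum $s$, has $|s-t\nu|>rM$. Otherwise put the bits in the buffer of arm $i$.
> 3. **Restart.** On an alarm, discard everything and return to step 1.

**Theorem 9 (Main result)** *For every baseline $\pi$ and every $\eta\in(0,1]$, GDP-Sim-Audit is $(\epsilon,\delta)$-globally private and table private. On every instance with rewards in $[0,1]$, its regret is at most*
$$(1+\eta)Reg_\pi^\eta(\mu)+C\Phi,\qquad\Phi=\Lambda+\sum_{i:\Delta_i>0}\min\Big\{\Delta_iH,\ \Lambda+\frac h{\Delta_i}\Big\},$$
*where $C$ depends only on $\eta$. If $0\le\delta\le\epsilon/N$, then $\Phi=O(N\Lambda)$. In all cases, $\Phi=O(N\Lambda\sqrt{\log N}+N\log N)$.*

### 7.2 Analysis

Call the run between two restarts an *attempt*. We first study its start phase. Let $X_k$ be the sum of those errors $|\hat p_i-p_i|$ in round $k$ that exceed $r_k$, and let $X=\sum_kX_k$. Let $r(i)$ and $n(i)$ be the values of $r_k$ and $n_k$ in the last round in which arm $i$ is estimated.

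**Lemma 10** *The start phase pulls arm $i$ at most $4n(i)$ times. If $i$ is never frozen, then $n(i)\ge H/4$. If $i$ is frozen and its certificate names $j$, then $\Delta'_j\le\Delta_i'+X$. Moreover,*
$$\Pr[X>0]\le2N\zeta,\qquad\mathbb E\Big[\sum_i(\Delta_i'+X)\,n(i)\Big]\le C\Phi.$$

**Proof** The first claim follows from the geometric growth of $n_k$. The second holds because the last round has $r_k<2\sqrt{h/H}$. In round $k$, the difference between the means of two active arms is estimated with error at most $2r_k+X_k$. So if $i$ is frozen in this round, then $p_j\ge p_i-X_k$. This gives the third claim.

It also shows that the largest active mean drops by at most $X_k$ in round $k$. An arm that survives round $k$ has mean within $(4G+2)r_k+X_k$ of the largest mean active in that round. Its gap is thus at most $6Gr_k+X$. Consequently every arm satisfies
$$\Delta_i'\le12G\,r(i)+X,$$
which is trivial if $r(i)=1$.

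Since $r(i)\ge\sqrt{h/H}$ and $\Lambda\le\sqrt{Hh}$, we have $n(i)\le CH$. If $\Delta'_i\le2X$, then $(\Delta_i'+X)n(i)\le CHX$. Otherwise $r(i)\ge\Delta_i'/(24G)$, and
$$(\Delta'_i+X)\,n(i)\le C\min\{\Delta_iH,\Lambda+h/\Delta_i\}.$$
It remains to bound $\Pr[X>0]$ and to show that $NH\,\mathbb E[X]\le C\Lambda$.

By (4), an error in round $k$ exceeds $r_k$ with probability at most $2e^{-n_kr_k^2/2}\le2\zeta e^{-5\Lambda r_k}$. Integrating (4), its expected contribution to $X$ is at most $4r_k\zeta e^{-5\Lambda r_k}$.

Since $h/H\ge\rho^2/2$, every round has $\Lambda r_k\ge1/\sqrt2$. These values form a geometric sequence, so $\sum_ke^{-4\Lambda r_k}\le1$. It follows that $\Pr[X>0]\le2N\zeta$ and $\mathbb E[X]\le4N\zeta/\Lambda$. Finally, $H/\Lambda\le\Lambda+h$ and $N^2h\zeta\le1$, which give $NH\,\mathbb E[X]\le8\Lambda$. ■

Call the certificate $(\nu,j,r,n)$ of arm $i$ *valid* if
$$|p_i-\nu|\le Kr\quad\text{and}\quad p_j\ge\nu+Gr.$$
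In that case $p_j-p_i\ge(G-K)r\ge Kr/\theta$, so
$$\Delta_j'<\Delta_i'\quad\text{and}\quad|p_i-\nu|\le\theta\Delta_i'.\tag{5}$$
A valid certificate therefore replaces $p_i$ by a nearby mean. The next lemma is the key step. It shows that with an invalid certificate, the synthetic stream is dominated by the true one.

**Lemma 11** *Fix an invalid certificate for arm $i$. Each of its audits passes with probability at most $1/2$. For every string $x$, the probability that its synthetic stream begins with $x$ before raising an alarm is at most $P_{p_i}(x)$.*

**Proof** Write $p=p_i$ and
$$y=|p-\nu|,\qquad\kappa=KL(\nu,p),\qquad\lambda=\log\frac{\nu(1-p)}{p(1-\nu)}.$$
Since $p,\nu\in[\theta,1-\theta]$, we have $2y^2\le\kappa\le2y^2/\theta$ and $|\lambda|\le2y/\theta$. A string $z$ of length $t$ and sum $s$ satisfies
$$\log\frac{P_\nu(z)}{P_p(z)}=t\kappa+\lambda(s-t\nu).\tag{6}$$

Consider a block of length $M$. If $z$ is a prefix of a block that passes the generation check, then (6) gives $P_\nu(z)\le e^{M(\kappa+r|\lambda|)}P_p(z)$. We claim that
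$$\Pr[\text{the audit passes}]\le\min\{\tfrac12,\ e^{-M(\kappa+r|\lambda|)}\}.\tag{7}$$
Given (7), the probability that the block raises no alarm and begins with $z$ is at most $P_p(z)$. Multiplying over the independent blocks that $x$ meets proves the lemma. We prove (7) in two cases, using $Mr^2\ge1$.

*Case 1: $y>Kr$.* Here $r|\lambda|\le2y^2/(K\theta)\le\theta\kappa/7$. If the audit passes, the noiseless mean of the $(1+\theta)M$ rewards of arm $i$ is within $3r$ of $\nu$. Changing measure by (6), this has probability at most
$$e^{-(1+\theta)M(\kappa-3r|\lambda|)}\le e^{-(1+\theta)(1-3\theta/7)M\kappa}\le e^{-(1+\theta/7)M\kappa}.$$
This implies (7), because $M\kappa\ge2$.

*Case 2: $y\le Kr$ and $p_j<\nu+Gr$.* Here $\kappa+r|\lambda|\le4K^2r^2/\theta$. If the audit passes, the estimate of $p_j$ has error at least $Gr$. By (4), this has probability at most
$$2e^{-\theta MG^2r^2/2}=2e^{-8MK^2r^2/\theta}\le e^{-4MK^2r^2/\theta},$$
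which again implies (7). ■

**Proof of Theorem 9 (privacy part)** Each reward enters exactly one call of Est or one batch of a sampler. Certificates, synthetic bits and alarms depend on the rewards only through the outputs of these mechanisms. Lemma 5 applies.

**(regret part)** Continue each attempt until an alarm occurs or $\pi$ has received $T$ answers. An attempt without an alarm contains at least $T$ real pulls, so this only increases the regret. Until the last step, we measure regret with the gaps $\Delta_i'$.

*Step 1: the requests.* Condition on the start phase. Define $\nu^*_i$ to be the stored value $\nu$ if arm $i$ has a valid certificate, and $\nu^*_i=p_i$ otherwise. By (5), $\nu^*$ and $p$ have the same optimal arms and the same optimal mean, and
$$|\Delta_i(\nu^*)-\Delta'_i|\le\theta\Delta_i'.$$
Hence $|\nu_i^*-\mu_i|\le2\theta$ and $|\Delta_i(\nu^*)-\Delta_i|\le3\theta\Delta_i$. In particular, $Reg_\pi(\nu^*)\le Reg^\eta_\pi(\mu)$.

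Give each stream its own independent supply of rewards, including those used in its audits. Formula (3) still holds, where $Q_i(x)$ is now the probability that stream $i$ begins with $x$ before raising an alarm. For a frozen arm, $Q_i(x)\le P_{\nu_i^*}(x)$. This is immediate if the certificate is valid, and it is Lemma 11 otherwise. For an unfrozen arm, Lemma 7(i) gives the same bound up to the factor $(1-\zeta)^{-1}$.

The number $V_i$ of requests for arm $i$, counting one that triggers an alarm, therefore satisfies $\mathbb E[V_i]\le(1+\theta)m_i(\nu^*)$. Thus
$$\sum_i\Delta_i'\,\mathbb E[V_i]\le\frac{1+\theta}{1-\theta}Reg_\pi^\eta(\mu).\tag{8}$$

*Step 2: the real pulls.* We bound the expected regret of serving arm $i$.

- If $i$ is unfrozen, Lemmas 7 and 10 give $(1+\theta)\Delta_i'\mathbb E[V_i]+C\Delta_i'n(i)$.
- Suppose its certificate is valid. If $u\ge1$ blocks are started, then $n(i)u(u-1)/2<V_i$. Their total length is at most $V_i+un(i)\le(1+\theta)V_i+Cn(i)$. By (5), a block of length $M$ costs at most $(1+2\theta)M\Delta_i'$. The total is at most $(1+\theta)(1+2\theta)\Delta'_i\mathbb E[V_i]+C\Delta_i'n(i)$.
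- Suppose its certificate is invalid. By Lemma 11, block $u$ is started with probability at most $2^{1-u}$, so the audits use at most $Cn(i)$ pulls in expectation. By Lemma 10, they cost at most $C(\Delta_i'+X)n(i)$.

Add the cost of the start phase and average over it. By (8) and Lemma 10, one attempt has expected regret at most
$$\frac{(1+\theta)^2(1+2\theta)}{1-\theta}Reg_\pi^\eta(\mu)+C\Phi.\tag{9}$$

*Step 3: the restarts.* If $X=0$, every certificate has $|p_i-\nu|\le r$ and $p_j\ge\nu+3Gr$. An audit then fails only if one of its two estimates has error greater than $r$. By Hoeffding's maximal inequality, the generation check fails with probability at most $2e^{-2Mr^2}$. Together with (4), block $u$ raises an alarm with probability at most $6e^{-\theta Mr^2/2}\le6\zeta^u$.

An attempt thus ends in an alarm with probability at most $2N\zeta+12N\zeta\le\theta$. The attempts are independent and identically distributed. By Wald's identity, their total expected regret is at most (9) divided by $1-\theta$. Returning to the original gaps, the coefficient of $Reg_\pi^\eta(\mu)$ is
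$$\frac{(1+\theta)^2(1+2\theta)}{(1-\theta)^2(1-2\theta)}\le e^{9\theta}\le1+\eta.$$

*Step 4: the size of $\Phi$.* Since $\min\{\Delta H,h/\Delta\}\le\sqrt{Hh}$ and $\Lambda\le\sqrt{Hh}$,
$$\Phi\le2N\sqrt{Hh}\le2N\Lambda\sqrt{h/L}+2Nh.$$
This gives the general bound. If $\delta\le\epsilon/N$, then $L\ge\log N$, so $h\le2L$ and $\Phi=O(N\Lambda)$. ■

### 7.3 Consequences

**Corollary 12** *(i) For every $(\epsilon,\delta)$, there is a private policy with regret $O(\sum_{i:\Delta_i>0}\log T/\Delta_i+N\Lambda)$.*

*(ii) Let $\delta\le\epsilon/N$. Suppose that a baseline has, for each $i$, regret at most $R_i$ on all Bernoulli instances in which arm $i$ is optimal. Then a private policy has regret at most $(1+\eta)R_i+CN\Lambda$ whenever arm $i$ is optimal, simultaneously for all $i$.*

**Proof** For (i), take $\eta=\frac12$ and let $\pi$ be UCB1, whose regret is $O(\sum_{i:\Delta_i>0}\log T/\Delta_i)$ (Auer et al., 2002). Then use $h\le2\log T$. For (ii), the instances in Definition 1 have the same optimal arms as $\mu$. ■

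**Remark 13** *Part (i) removes the gap ratio from (1). It could also be obtained by modifying private elimination directly, and we state it to show that Theorem 9 contains the upper bound of Wang and Zhu. Part (ii) transfers the whole Pareto regret frontier studied by Lattimore (2015). It needs no knowledge of the policies that attain the frontier.*

## 8. Conclusions

For $\delta\le\epsilon/N$, the extra regret $N\Lambda$ suffices to make any bandit policy private, at a factor $1+\eta$ in its regret on nearby instances. The order $N\Lambda$ is optimal, and for small $\delta$, insisting on the true instance raises it to $N\Lambda/\epsilon$.

Two questions remain. For $\delta>\epsilon/N$, our extra term has logarithmic factors in $N$, and we do not know whether they are necessary. We have also not optimized the dependence on $\eta$, and our constants are too large for practical use.

## Appendix A. Proof of Lemma 6

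In (i) and (ii) we use that $\rho\le2\delta$ if $\epsilon\le\delta$, while $\rho\le2\epsilon$ and $e^{-L}\le\delta/\epsilon$ if $\epsilon>\delta$.

**(i)** Let $J=\lceil4\Lambda\rceil\le5\Lambda$, and take the mass function $f(u)\propto e^{-\epsilon|u|}$ on $|u|\le J$. This law is $(\epsilon,f(J))$-smooth. At least $J$ integers satisfy $|u|\le J/2$, so
$$f(J)\le e^{-\epsilon J/2}/J\le\rho\,e^{-\epsilon J/2}/4.$$
If $\epsilon\le\delta$, this is at most $\delta$. Otherwise $\epsilon J/2\ge L$, and it is again at most $\delta$.

**(ii)** Let $U\sim{\rm Bin}(d,\frac12)$ have mass function $f$, and let $\alpha=s\epsilon\le1$. By symmetry, it suffices to show that
$$\beta\triangleq\sum_u\big(f(u)-e^\alpha f(u-1)\big)_+\le s\delta.$$
Since $f(u-1)/f(u)=u/(d+1-u)$, only values $u<u_0=(d+1)/(1+e^\alpha)$ contribute. Each contributes at most $2f(u)(d+1-2u)/(d+1)$. Using $\mathbb E[(d+1-2U)^2]=d+1$ and the Cauchy–Schwarz inequality,
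$$\beta\le\frac2{\sqrt d}\sqrt{\Pr[U<u_0]}\le\frac{s\rho}{10}\sqrt{\Pr[U<u_0]}.$$
This suffices if $\epsilon\le\delta$.

Otherwise $\alpha^2d\ge100L$. Since $1/(1+e^\alpha)\le\frac12-\frac\alpha5$, we get $u_0\le\frac d2-\frac{\alpha d}{10}$. Hoeffding's inequality gives $\Pr[U<u_0]\le e^{-\alpha^2d/50}\le e^{-2L}$, and so $\beta\le s\delta$.

**(iii)** Let $f$ be the mass function, and put $F(u)=\sup_vf(v)e^{-\alpha|u-v|}$. Then $F\ge f$, and the values of $F$ at adjacent integers differ by a factor at most $e^\alpha$.

Let $F_-$ be the same supremum restricted to $v\le u$. It is summable, and $F_-(u)=\max\{f(u),e^{-\alpha}F_-(u-1)\}$. Hence
$$F_-(u)-f(u)\le e^{-\alpha}\Big[F_-(u-1)-f(u-1)+\big(f(u-1)-e^\alpha f(u)\big)_+\Big].$$
Summing over $u$ gives $\sum_u(F_-(u)-f(u))\le\beta/(e^\alpha-1)\le\beta/\alpha$. The same holds for the supremum over $v\ge u$, so $\sum_uF(u)\le1+2\beta/\alpha$. Normalizing $F$ gives the required law. ■
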